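# Iterated-Logarithm Path Lengths in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far gradient flow on a diagonal linear network can travel when the loss is convex but not quadratic. For the square loss, Pesme and Flammarion bound the size of the iterates and the length of their path independently of the initialisation scale $\alpha$. We show that for log-cosh regression neither bound holds uniformly over the data, and we find the exact order of both quantities. In dimension $d$, the longest trajectory of a two-layer network that stays in the unit cube has length $\Theta\big((\log^*(1/\alpha))^{d-1}\big)$, where $\log^*$ is the iterated logarithm. At every larger depth the answer is $\Theta\big((\ln\ln(1/\alpha))^{d-1}\big)$. If only the minimiser is required to lie in the cube, two-layer iterates can reach size $\Theta(\ln(1/\alpha))$. The upper bounds hold for all smooth convex losses. We also construct a single smooth, strictly convex loss in three variables whose trajectories remain bounded while their lengths are unbounded as $\alpha\to0$.

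## 1 Introduction

The scale at which a neural network is initialised affects both the solution that training finds and the route it takes. Diagonal linear networks are a standard model for studying these effects. Their predictor follows a mirror flow [3, 20], and in the limit of small initialisation it is learnt in stages [4, 17].

Pesme and Flammarion [17] describe these stages for least squares. Their proof runs the trajectory at bounded speed and extracts a limit by compactness, which also recovers the paths followed between saddles. It rests on two estimates that are independent of the initialisation scale $\alpha$:

- the iterates satisfy $\|\beta_t\|_\infty\le3\|\beta^\star_{\ell_1}\|_1+1$, where $\beta^\star_{\ell_1}$ is the minimiser of least $\ell_1$-norm [17, Proposition 5];
- the length of the trajectory is bounded [17, Proposition 6].

The same argument has since been used for fine-tuning [11]. The description has also been extended to other architectures [21] and mirror potentials [5], in both cases for quadratic losses.

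The authors of [17] expect their results to extend to other strictly convex regression losses and to deeper networks. They identify the first estimate as the only missing ingredient. The second is derived from a theorem of Kurdyka [15] on tame functions, but there is a good reason to think that convexity should suffice. In Euclidean space, a gradient trajectory of any convex function has length at most $C_d$ times its diameter [9, 16]. We show that the corresponding statement for diagonal networks is false, and we determine exactly by how much.

### 1.1 Informal statement of the main results

**Theorem 1 (informal).** *Fix the dimension $d\ge2$ and the depth $H$. As $\alpha\to0$, the worst cases over convex losses have the following orders, and log-cosh regression attains all of them.*

| | Depth $H=2$ | Depth $H\ge3$ |
|---|---|---|
| Path length, for trajectories in $[-1,1]^d$ | $(\log^*(1/\alpha))^{d-1}$ | $(\ln\ln(1/\alpha))^{d-1}$ |
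| Size of the iterates, for a minimiser in $[-1,1]^d$ | $\ln(1/\alpha)$ | $\alpha^{-H(H-2)/2}$ |

*For $d\ge3$, the path length can also be unbounded for one fixed smooth, strictly convex loss.*

The long trajectories come from a simple mechanism. While one coordinate grows through extremely small values, it allows another to oscillate with amplitude of order one. Several small coordinates can be combined like the digits of a counter, which produces the exponent $d-1$.

Section 2 introduces the model. Section 3 builds the long trajectories, and Section 4 states the results precisely. Section 5 discusses their scope and related work. Complete proofs are in the appendix.

## 2 Problem setup and the geometry of the mirror flow

### 2.1 Setup

**Losses.** A *loss* is a convex $C^2$ function $L:\mathbb R^d\to\mathbb R$ that has a minimiser. Let $Q=[-1,1]^d$. We call $L$ *confined* if $L>L(\mathbf 0)$ on the boundary of $Q$. A descent trajectory of a confined loss started at $\mathbf 0$ stays in $Q$.

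A *log-cosh loss* is a function
$$L(\beta)=\frac1n\sum_{i=1}^n\ln\cosh\big(\langle x_i,\beta\rangle-y_i\big)$$
whose inputs $x_1,\dots,x_n$ span $\mathbb R^d$. Such losses belong to the class proposed in [17, Section 4]. Their feature matrices have linearly independent columns, so they satisfy the general position assumption of that paper.

**Diagonal network.** For an integer $H\ge2$ and weights $w=(w_+,w_-)\in\mathbb R^{2d}$, let $\beta_w=(w_+^H-w_-^H)/H$, with coordinatewise powers. We consider
$$\dot w_t=-\nabla_wL(\beta_{w_t}),\qquad w_{+,0}=w_{-,0}=\alpha\mathbf 1,\qquad 0<\alpha\le1,$$
and write $\beta_t=\beta_{w_t}$, so that $\beta_0=\mathbf 0$. For $H=2$ this is the model $\beta=u\odot v$ of [17], up to an isometry of the weights. The path lengths are
$$\mathrm{Len}_w(L,\alpha)=\int_0^\infty\|\dot w_t\|\,dt,\qquad \mathrm{Len}_\beta(L,\alpha)=\int_0^\infty\|\dot\beta_t\|\,dt.$$

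**Notation.** The norm $\|\cdot\|$ is Euclidean, $x[i]$ is the $i$-th coordinate of $x$, and $u_+=\max(u,0)$. The letters $c,C$ denote positive constants that depend only on $d$ and $H$. We set
$$a=\alpha^H,\qquad\gamma=2/H,\qquad\kappa=2H^2.$$
Let $\log^*u$ be the number of times $\ln$ must be applied to $u$ to obtain a value at most $1$. The two rates are
$$N(\alpha)=\begin{cases}\log^*(1/\alpha)&H=2,\\ \ln\ln(1/\alpha)&H\ge3,\end{cases}\qquad R(\alpha)=\begin{cases}\ln(1/\alpha)&H=2,\\ \alpha^{-H(H-2)/2}&H\ge3.\end{cases}$$

### 2.2 Mirror structure and self-contraction

The reduction to a mirror flow is well known [3, 20]. We use it in the following form.

**Lemma 1.** *The flow exists for all times. There is a smooth, odd, increasing function $\psi=\psi_\alpha$ on $\mathbb R$, applied coordinatewise, such that*
$$\frac{d}{dt}\psi(\beta_t)=-\nabla L(\beta_t),\qquad\|\dot w_t\|^2=\sum_i\psi'(\beta_t[i])\,\dot\beta_t[i]^2.\tag{1}$$
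*Its derivative is non-increasing on $[0,\infty)$ and satisfies*
$$\kappa^{-1}(|u|+a)^{\gamma-2}\le\psi'(u)\le\kappa\,(|u|+a)^{\gamma-2}.\tag{2}$$

For $H=2$ one has $\psi(u)=\frac12\operatorname{arcsinh}(u/\alpha^2)$. We record three consequences of (2). A trajectory in $Q$ satisfies $\mathrm{Len}_\beta\le2\sqrt\kappa\,\mathrm{Len}_w$. For fixed $u>0$, the value $\psi(u)$ is of order $R(\alpha)^\gamma$ as $\alpha\to0$. Finally,
$$\psi(v)-\psi(u)\le\kappa/u\qquad\text{for }0<u\le v\le1.\tag{3}$$

The associated Bregman divergence is
$$D(z,x)=\sum_iD_1(z[i],x[i]),\qquad D_1(v,u)=\int_u^v(v-s)\,\psi'(s)\,ds.$$
By (1) and convexity, we have the usual Lyapunov inequality [2]:
$$\frac{d}{dt}D(z,\beta_t)=\langle\nabla L(\beta_t),z-\beta_t\rangle\le L(z)-L(\beta_t).\tag{4}$$
Since the loss decreases along the flow, the trajectory is *self-contracted* for $D$:
$$D(\beta_{t_3},\beta_{t_2})\le D(\beta_{t_3},\beta_{t_1})\qquad\text{for }t_1\le t_2\le t_3.\tag{5}$$

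## 3 Construction of long trajectories

We first design a path and then find a loss whose flow follows it.

A *chain* is a finite sequence of points $p_0,\dots,p_m$. Its $k$-th *move* has *increment* $\nu_k=\psi(p_k)-\psi(p_{k-1})$ and follows the *arc*
$$s\mapsto\psi^{-1}\big(\psi(p_{k-1})+s\nu_k\big),\qquad s\in[0,1].$$
Each coordinate is monotone along an arc. The *half-space* of the move is $\{x:\langle\nu_k,x-p_k\rangle\ge0\}$, and $p_k$ is the Bregman projection [7] of $p_{k-1}$ onto it.

The chain is **admissible** if the half-space of each move contains the arcs of all later moves.

For an admissible chain, we penalise the violation of each half-space with rapidly decreasing weights:
$$P_\omega(x)=\sum_{k=1}^m\omega^k\,\langle\nu_k,p_k-x\rangle_+.$$
The flow then deals with these terms one after another.

**Proposition 1.** *Fix $\alpha$, an admissible chain, a cube $\Omega$ containing its arcs, and $\delta>0$. The following holds for all sufficiently small $\omega>0$.*

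*Let $A\ge0$ be any function that vanishes on the arcs. Let $L$ be a loss such that, for some $\lambda>0$ and $b\in\mathbb R$,*
$$|\lambda L+b-A-P_\omega|\le\omega^{m+1}\quad\text{on }\Omega.$$
*If the flow of $L$ stays in $\Omega$ and $D(p_0,\beta_{t_0})\le\omega$ at some time $t_0$, then there are times $t_0<t_1<\dots<t_m$ with $\|\beta_{t_k}-p_k\|\le\delta$ for $0\le k\le m$.*

### 3.1 The mechanism in a $2d$ example

Take $H=2$, so that $\psi(v)-\psi(u)\approx\frac12\ln(v/u)$ for $a\ll u<v$. Start from $(1/4,\varepsilon')$, and let $\varepsilon$ be small but much larger than $\varepsilon'$.

**Sweep.** Move the first coordinate to $1/2$, using an increment of the form $(\nu,|\nu|/\varepsilon)$. This multiplies the second coordinate by roughly $2^{1/\varepsilon}$. If $\varepsilon'$ is a sufficiently small exponential in $1/\varepsilon$, the second coordinate stays below $\varepsilon/2$.

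**Climb.** Raise the second coordinate alone to $\varepsilon$. The half-space of the sweep contains the whole strip $[0,1/2]\times[\varepsilon,\infty)$, so it no longer restricts the first coordinate.

**Sweep back.** The first coordinate can now return to $1/4$ in the same way, with $\varepsilon$ in the role of $\varepsilon'$.

Each sweep uses one level of a tower of exponentials. The number of levels between $a$ and $1$ is of order $\log^*(1/\alpha)$.

### 3.2 The full construction

Define a *ladder* of scales, independent of $\alpha$, by
$$\varepsilon_0=\frac18,\qquad\int_{\varepsilon_{k+1}}^{\varepsilon_k/2}s^{\gamma-2}\,ds=\frac{8\kappa^2}{\varepsilon_k^2}.$$
It is well defined because the integral diverges at $0$, and it satisfies $\varepsilon_{k+1}<\varepsilon_k/2$. For $s\ge a$, (2) gives $\psi'(s)\ge s^{\gamma-2}/(4\kappa)$. Hence
$$\psi(\varepsilon_k/2)-\psi(\varepsilon_{k+1})\ge2\kappa/\varepsilon_k^2\qquad\text{whenever }\varepsilon_{k+1}\ge a.\tag{6}$$
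We check in Appendix B that
$$N(\varepsilon_k)\le C(k+1).\tag{7}$$
Thus at least $cN(\alpha)$ rungs lie above $a$ when $\alpha$ is small.

The following procedure adds one coordinate, called the *height*, and uses it to repeat a given chain.

> **Lift$(\Gamma,k,M)$.** Let $\Gamma^{\leftarrow}$ be the single move from the last point of $\Gamma$ to its first point. Start at the first point of $\Gamma$, with height $\varepsilon_{k+M}$. For $j=k+M,\dots,k+1$:
>
> 1. Run $\Gamma$ or $\Gamma^{\leftarrow}$, alternately and beginning with $\Gamma$. Replace each increment $\nu$ by $(\nu,\|\nu\|_1/\varepsilon_{j-1})$.
> 2. Raise the height alone to $\varepsilon_{j-1}$.

Applying it repeatedly to a single one-dimensional move gives the counter.

**Proposition 2.** *Let $u\ne v$ belong to $[1/8,1/2]$. Let $k,i\ge0$ and $M\ge1$ be integers with $\varepsilon_{k+iM}\ge a$. There is an admissible chain in $\mathbb R^{1+i}$ with at most $(2M)^i$ moves such that:*

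- *its first coordinate starts at $u$, stays between $u$ and $v$, and goes from $u$ to $v$ in at least $(M/2)^i$ of the moves;*
- *its other coordinates start at $\varepsilon_{k+M},\dots,\varepsilon_{k+iM}$, and each stays between its initial value and $\varepsilon_k$.*

## 4 Sharp bounds on the length and size of the trajectory

Throughout this section $d\ge2$ and $H\ge2$. In Theorems 2 and 3, $\alpha$ is below a threshold that depends only on $d$ and $H$. Our main result says that the counter is optimal up to a constant factor.

**Theorem 2 (path length).**

1. *Every loss whose flow stays in $Q$ satisfies $\max(\mathrm{Len}_\beta,\mathrm{Len}_w)\le C\,N(\alpha)^{d-1}$.*
2. *There is a confined log-cosh loss, with at most $C\,N(\alpha)^{d-1}$ samples, for which $\min(\mathrm{Len}_\beta,\mathrm{Len}_w)\ge c\,N(\alpha)^{d-1}$.*

**Comparison with the square loss.** Gradient trajectories of polynomials in a fixed ball have length bounded in terms of the degree and dimension alone [1]. For the square loss, the same worst case over all datasets is therefore $O(1)$.

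The next result concerns the estimate that [17] identifies as the obstacle to treating other losses.

**Theorem 3 (size of the iterates).** *Every loss with a minimiser in $Q$ satisfies $\sup_t\|\beta_t\|_\infty\le C\,R(\alpha)$. Conversely, there are log-cosh losses, with minimiser arbitrarily close to $(\frac12,\frac12,0,\dots,0)$, for which $\sup_t\|\beta_t\|_\infty\ge c\,R(\alpha)$.*

In particular, the inequality of [17, Proposition 5] fails for log-cosh regression in dimension two, whatever constants replace $3$ and $1$.

**A single loss.** The datasets in Theorems 2 and 3 depend on $\alpha$. This is unavoidable, because a fixed log-cosh loss is coercive and analytic, so [15] applies to it. Without analyticity, one loss suffices to make the length unbounded.

**Theorem 4.** *Let $d\ge3$, and let $g>0$ satisfy $g(\alpha)=o\big(N(\alpha)^{(d-2)/2}\big)$ as $\alpha\to0$. There is a confined, strictly convex $C^\infty$ loss $L$ such that*
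$$\limsup_{\alpha\to0}\ \frac{\mathrm{Len}_\beta(L,\alpha)}{g(\alpha)}=\infty.$$

Taking $g=1$ shows that [17, Proposition 6] does not extend to smooth, strictly convex losses. This remains so when the iterates are uniformly bounded and the constant may depend on the loss.

### 4.1 High level sketch of the upper bound

Define the *spread* of a compact time interval $I$ by
$$S(I)=\max_{s\le t\ \text{in}\ I}\sqrt{D(\beta_t,\beta_s)}.$$

**Proposition 3.** *For every loss, every $\alpha\in(0,1]$ and every compact interval $I$, we have $\int_I\|\dot w_t\|\,dt\le C\,S(I)$.*

The proof follows the scheme that Zolotov [22] introduced for metric spaces. A very long self-contracted curve contains many points of which no three are nearly aligned, and Ramsey's theorem excludes such a configuration. Since $\sqrt D$ is not symmetric and does not satisfy the triangle inequality, we give separate proofs of both steps.

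Applied to the whole trajectory, Proposition 3 gives only $O(\sqrt{\ln(1/\alpha)})$ at depth two. To improve this, we cut the trajectory into pieces of bounded spread and partition $Q$ into boxes of small divergence. By (5), no two pieces can end in the same box.

Each axis needs $O(N(\alpha))$ intervals. Once the order of magnitude of $\|\beta\|_\infty$ is fixed, the largest coordinate needs only $O(1)$ intervals. This leaves $O(N(\alpha)^{d-1})$ boxes.

## 5 Further discussion and conclusion

**Consequences for saddle-to-saddle dynamics.** Our examples do not contradict the convergence theorem of [17], and they do not rule out its extension to other losses on a fixed dataset. They limit the estimates on which its proof is built. For log-cosh regression, any constants independent of $\alpha$ must depend on the data through more than the size of the minimiser. For general smooth convex losses, a length bound independent of $\alpha$ need not exist. Berthier and Pillaud-Vivien [5] obtain limiting dynamics by a different route, a dual subgradient flow, which relies on the loss being quadratic.

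**Lengths of descent curves.** Length bounds for self-contracted curves are known in Euclidean spaces [9, 16], Riemannian manifolds [10], finite-dimensional normed spaces [19] and more general metric spaces [22]. The terminology comes from [8], and bounds in terms of condition numbers are given in [13]. These results concern a fixed metric. They do not cover the asymmetric divergence $D$, which degenerates as $\alpha\to0$.

**Related constructions.** Durand-Cartagena and Lemenant [12] realise suitable Euclidean self-contracted curves as gradient trajectories of convex functions. Proposition 1 is an approximate statement of that kind for mirror flows. Using a new coordinate to repeat a lower-dimensional path is an idea familiar from Klee and Minty [14]. Bolte and Pauwels [6] obtain non-convergent Bregman descent with a specially built potential, and Ryu [18] shows that the Nesterov flow can have infinite length. In our examples there is no momentum, and the potential is the one induced by the network.

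**Conclusion.** For each fixed dimension and depth, we have found the exact dependence on $\alpha$ of the worst-case length and size of the trajectory. Three questions remain:

- Our upper-bound constant comes from Ramsey's theorem, and its dependence on $d$ is probably far from optimal.
- For a single loss, the best exponent of $N(\alpha)$ lies between $(d-2)/2$ and $d-1$.
- Theorem 4 does not produce an empirical risk on finitely many samples. We do not know whether a fixed finite dataset with a non-tame convex loss can have unbounded path length.

---

**Organisation of the Appendix.**

1. Appendix A proves Lemma 1 and two inequalities for $D$.
2. Appendix B proves Propositions 1 and 2.
3. Appendix C proves the lower bound of Theorem 2, and Theorem 3.
4. Appendix D proves Proposition 3 and the upper bound of Theorem 2.
5. Appendix E proves Theorem 4.

## A General results on the mirror map

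**Proof of Lemma 1.** Let $W>0$ be the maximal solution of $W'=W^{H-1}$ with $W(0)=\alpha$. Put $\theta_t=-\int_0^t\nabla L(\beta_s)\,ds$. The flow reads $\dot w_\pm=\pm w_\pm^{H-1}\odot\dot\theta$, so $w_\pm=W(\pm\theta)$. Hence $\beta=G(\theta)$, where
$$G(\theta)=\frac{W(\theta)^H-W(-\theta)^H}{H},\qquad G'(\theta)=W(\theta)^{2H-2}+W(-\theta)^{2H-2}.$$
The function $G$ is an odd increasing bijection from an open interval onto $\mathbb R$. Taking $\psi=G^{-1}$ gives both identities in (1). For $\theta\ge0$,
$$G''(\theta)=(2H-2)\big(W(\theta)^{3H-4}-W(-\theta)^{3H-4}\big)\ge0,$$
so $\psi'$ is non-increasing on $[0,\infty)$.

Let $u=G(\theta)\ge0$ and $Z=W(\theta)^H=Hu+W(-\theta)^H$. Since $W(-\theta)\le\alpha\le W(\theta)$, we have $(u+a)/2\le Z\le H(u+a)$. Also $Z^{2-\gamma}\le G'(\theta)\le2Z^{2-\gamma}$. This proves (2).

Finally, apply (4) with $z$ a minimiser. Lemma 2 below, which uses only (2), then shows that $\beta_t$ is bounded on its interval of existence. So is $w_t$, and the solution is global. ∎

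Write $\varrho(x)=\|x\|_\infty+a$.

**Lemma 2.** *If $\varrho(x)\ge4\varrho(z)$, then $D(z,x)\ge\varrho(x)^\gamma/(8\kappa)$.*

*Proof.* Let $X=\varrho(x)$. By symmetry, assume that $x[i]=\|x\|_\infty$ for some $i$. When $s+a\in[X/2,X]$, we have $s\ge0$, $s-z[i]\ge X/4$ and $\psi'(s)\ge X^{\gamma-2}/\kappa$. These values of $s$ contribute at least $X^\gamma/(8\kappa)$ to $D_1(z[i],x[i])$. ∎

**Lemma 3.** *There is $c_0\in(0,1]$, depending only on $H$, with the following property. If the reals $x,y,z$ are all non-negative or all non-positive, and $y$ lies between $x$ and $z$, then*
$$D_1(z,x)-D_1(z,y)\ge c_0\sqrt{D_1(z,x)\,D_1(y,x)}.$$

*Proof.* By symmetry assume $x,y,z\ge0$. Set
$$A=D_1(y,x),\qquad B=D_1(z,y),\qquad E=(z-y)(\psi(y)-\psi(x))\ge0.$$
Then $D_1(z,x)=A+B+E$. It suffices to prove $AB\le C(A+E)^2$, because this gives $A\,D_1(z,x)\le(1+C)(A+E)^2$.

Put $Y=y+a$ and $Z=z+a$. We claim that
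$$A\le\frac{(\psi(y)-\psi(x))^2}{\psi'(\max(x,y))},\qquad B\le\frac\kappa\gamma\,(z-y)^2\,Y^{\gamma-2}.\tag{8}$$
The first bound follows from $A\le|y-x|\,|\psi(y)-\psi(x)|$ and the monotonicity of $\psi'$. The second is immediate from (2) when $z\ge y$. When $z<y$, we have $s-z\le(s+a)(y-z)/Y$ for $s\in[z,y]$. Therefore
$$B\le\kappa\,\frac{y-z}{Y}\cdot\frac{Y^\gamma-Z^\gamma}{\gamma},$$
and the claim follows from $Z^\gamma\ge ZY^{\gamma-1}$.

If $x+a\le2Y$, then $\psi'(\max(x,y))\ge Y^{\gamma-2}/(4\kappa)$, and (8) gives $AB\le CE^2$.

Otherwise $z\le y$ and $x>y+Y$. Then
$$A\ge\int_y^{y+Y}(s-y)\psi'(s)\,ds\ge\frac{Y^\gamma}{8\kappa},$$
while (8) gives $B\le\kappa Y^\gamma/\gamma$. Hence $AB\le CA^2$. ∎

## B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Replacing $L$ by $\lambda L+b$ only rescales time, so assume $\lambda=1$ and $b=0$. Take $\omega\le1$. In this proof, $K$ denotes constants that may depend on $\alpha$, $\Omega$ and the chain, but not on $\omega$, $A$ or $L$.

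Set $t_k=t_{k-1}+\omega^{-k}$. On $[t_{k-1},t_k]$, let $y_t$ run along the $k$-th arc:
$$\psi(y_t)=\psi(p_{k-1})+\omega^k(t-t_{k-1})\,\nu_k.$$
Then
$$\frac d{dt}D(y_t,\beta_t)=\langle\psi(y_t)-\psi(\beta_t),\dot y_t\rangle+\langle\nabla L(\beta_t),y_t-\beta_t\rangle.$$

We have $\psi'(y_t)\odot\dot y_t=\omega^k\nu_k$, and $\|y-x\|^2\le KD(y,x)$ on $\Omega$. By Taylor's formula, the first term is therefore at most
$$\omega^k\langle\nu_k,y_t-\beta_t\rangle+K\omega^kD(y_t,\beta_t).$$

The second term is at most $L(y_t)-L(\beta_t)$. We bound this difference term by term.

- The function $A$ and the terms of $P_\omega$ of index $j<k$ are non-negative. They vanish at $y_t$, the latter by admissibility. Their contribution is at most $0$.
- Since $\langle\nu_k,p_k-y_t\rangle\ge0$, the term of index $k$ contributes at most $\omega^k\langle\nu_k,\beta_t-y_t\rangle$.
- The terms of index $j>k$ and the approximation error contribute at most $K\omega^{k+1}$.

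The linear terms cancel, which leaves
$$\frac d{dt}D(y_t,\beta_t)\le K\omega^k\big(D(y_t,\beta_t)+\omega\big).$$
The $k$-th interval has length $\omega^{-k}$, so Grönwall's inequality gives $D(p_k,\beta_{t_k})\le2\omega e^{Km}$ for all $k$. For small $\omega$, this implies $\|\beta_{t_k}-p_k\|\le\delta$. ∎

**Proof of (7).** Put $E_k=1/\varepsilon_k\ge8$. If $H=2$, then $E_{k+1}=2E_k\exp(8\kappa^2E_k^2)$. This is at most $\exp\exp E_k$ for all large $k$, so $\log^*E_k\le2k+C$. If $H\ge3$, then
$$E_{k+1}^{1-\gamma}=(2E_k)^{1-\gamma}+8(1-\gamma)\kappa^2E_k^2.$$
Hence $E_{k+1}\le E_k^C$ and $\ln\ln E_k\le C(k+1)$. ∎

**Proof of Proposition 2.** Let $V(\Gamma)$ be the sum of the $\ell_1$-norms of the increments of $\Gamma$.

*Claim. Let $\Gamma$ be admissible, with all coordinates in $[0,1/2]$ and $V(\Gamma)\le2\kappa/\varepsilon_k$. If $\varepsilon_{k+M}\ge a$, then $\Gamma'=\mathrm{Lift}(\Gamma,k,M)$ is well defined and admissible. Its height increases from $\varepsilon_{k+M}$ to $\varepsilon_k$, and $V(\Gamma')\le2\kappa/\varepsilon_{k+M}$.*

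The single move $\Gamma^\leftarrow$ is admissible, and $V(\Gamma^\leftarrow)\le V(\Gamma)$. In step 1 of round $j$, the value of $\psi$ at the height therefore increases by at most
$$V(\Gamma)/\varepsilon_{j-1}\le2\kappa/\varepsilon_{j-1}^2.$$
By (6), the height stays at most $\varepsilon_{j-1}/2$ during this step. So the construction is well defined and the height never decreases. In particular, the half-spaces of the moves in step 2 contain all later arcs.

Now consider a move in step 1 of round $j$. Let it have increment $(\nu,\|\nu\|_1/\varepsilon_{j-1})$ and endpoint $(q,h)$. For a point $(x,h')$ on a later arc, we need
$$\langle\nu,x-q\rangle+\|\nu\|_1\,\frac{h'-h}{\varepsilon_{j-1}}\ge0.$$
If the point belongs to the same round, both terms are non-negative, the first by admissibility of $\Gamma$ or $\Gamma^\leftarrow$. If it belongs to a later round, then $h'-h\ge\varepsilon_{j-1}/2$. The second term is then at least $\|\nu\|_1/2$, while the first is at least $-\|\nu\|_1/2$.

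Finally, we use (3), $\varepsilon_{k+M}\le2^{-M}\varepsilon_k$ and $2M\le2^M$ to get
$$V(\Gamma')\le\frac{2\kappa M}{\varepsilon_k}+\frac{\kappa}{\varepsilon_{k+M}}\le\frac{2\kappa}{\varepsilon_{k+M}}.$$
This proves the claim.

Start with the single move from $u$ to $v$. By (3), it has $V\le8\kappa\le2\kappa/\varepsilon_k$. Apply the claim $i$ times, with indices $k,k+M,\dots,k+(i-1)M$. Each lift multiplies the number of moves by at most $2M$ and contains at least $M/2$ copies of the previous chain. It also preserves the initial values and ranges of the existing coordinates. ∎

## C The log-cosh examples

**Lemma 4.** *Let $P$ be a sum of $s$ positive parts of affine functions whose linear parts span $\mathbb R^d$. On any cube, $P$ is a uniform limit of functions $\lambda L+b$, where $\lambda>0$ and $L$ is a log-cosh loss with $2s$ samples.*

*Proof.* For $u\ge-K$ we have $2u_+=|u|+|u+K|-K$. On the cube, $P$ is therefore a constant plus a sum of $2s$ absolute values of affine functions. Each absolute value is approximated using $\big|\mu^{-1}\ln\cosh(\mu u)-|u|\big|\le\mu^{-1}\ln2$, with $\mu\to\infty$. ∎

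**Proof of Theorem 2, part 2.** By (7), we can take $M=\lfloor cN(\alpha)\rfloor\ge1$ with $\varepsilon_{(d-1)M}\ge\alpha\ge a$. Apply Proposition 2 with $u=1/4$, $v=1/2$, $k=0$ and $i=d-1$.

Prepend a move from $\mathbf 0$ to the starting point. Its increment is non-negative, and every later point dominates its endpoint coordinatewise, so the chain remains admissible. It has $m\le1+(2M)^{d-1}$ moves.

We use Proposition 1 with $\Omega=Q$, $\delta=1/16$, $t_0=0$ and
$$A(x)=\sum_i\Big[\big(x[i]-\tfrac12\big)_++\big(-x[i]-\tfrac12\big)_+\Big].$$
The function $A+P_\omega$ is at least $1/2$ on the boundary of $Q$. For small $\omega$, it is less than $1/4$ at $\mathbf 0$. A sufficiently accurate approximation from Lemma 4 is therefore confined and satisfies the hypotheses of Proposition 1. It uses $2(m+2d)$ samples.

Along its flow, the first coordinate increases by at least $1/8$ on each of at least $(M/2)^{d-1}$ time intervals with disjoint interiors. Thus $\mathrm{Len}_\beta\ge cN(\alpha)^{d-1}$, and $\mathrm{Len}_w\ge\mathrm{Len}_\beta/(2\sqrt\kappa)$. ∎

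**Proof of Theorem 3.** Let $z\in Q$ be a minimiser. By (4), $D(z,\beta_t)\le D(z,\mathbf 0)\le d\,\psi(1)$. Lemma 2 gives
$$\|\beta_t\|_\infty\le\max\big\{8,\ (8\kappa d\,\psi(1))^{1/\gamma}\big\}\le C\,R(\alpha).\tag{9}$$

For the converse, let $z=(\frac12,\frac12,0,\dots,0)$ and $p_0=\mathbf 0$. For $k\ge1$ let $p_k=(2^{k-2},u_k,0,\dots,0)$, where $u_1=0$ and
$$\psi(u_k)-\psi(u_{k-1})=2^k\big(\psi(2^{k-2})-\psi(2^{k-3})\big)\qquad(k\ge2).$$
By (2), the right-hand side is at most $8\kappa\,2^{(k-3)\gamma}$. Its sum up to $k=m$ is at most $C2^{m\gamma}$. Since $\psi(1/4)\ge cR(\alpha)^\gamma$, we can choose $m$ with $2^m\ge cR(\alpha)$ such that $u_1,\dots,u_m$ are defined and at most $1/4$.

The chain is admissible because all its coordinates are non-decreasing. Every half-space contains $z$. This is clear for $k=1$, and for $k\ge2$,
$$\langle\nu_k,z-p_k\rangle\ge-2^{k-2}\nu_k[1]+\tfrac14\nu_k[2]=0.$$

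Take a cube $\Omega$ containing the chain and the region in (9). Choose $\omega$ from Proposition 1 with $\delta=1$. For small $\eta>0$, the function $P_\omega+\eta\|\cdot-z\|_1$ is within $\omega^{m+1}/2$ of $P_\omega$ on $\Omega$, and its unique minimiser is $z$.

By convexity, sufficiently accurate approximations from Lemma 4 have their minimiser as close to $z$ as we wish. Their flows stay in $\Omega$ by (9). Proposition 1 with $A=0$ then gives $\sup_t\beta_t[1]\ge2^{m-2}-1\ge cR(\alpha)$. ∎

## D Proof of the upper bound in Theorem 2

### D.1 Proof of Proposition 3

If the flow is not stationary, then $\dot w_t$ never vanishes. We parametrise it by the arc length of $w$, so the goal is $|I|\le CS(I)$.

For $s\le t$, write $\sigma(s,t)=\sqrt{D(\beta_t,\beta_s)}$. By (5), this is non-increasing in $s$. By (1),
$$\sigma(s,t)/(t-s)\to1/\sqrt2\qquad\text{as }s\uparrow t.\tag{10}$$

Let $\eta=c_0/(3d)$. By Ramsey's theorem, there is $m=m(d)$ such that every colouring of the pairs of $\{1,\dots,m\}$ with $d\,8^d$ colours contains a monochromatic triangle. Set $\lambda_k=\frac12(\eta/8)^{m-k}$ for $0\le k\le m$. Suppose, for a contradiction, that $|I|>0$ and $S(I)\le2\lambda_0|I|$.

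**Step 1: selecting $m$ times.** We construct nested intervals $I=J_0\supset\dots\supset J_m$ of positive length, and times $t_k\in J_{k-1}$ with $t_k\ge\max J_k$. Put $F_k=\sum_{j\le k}\sigma(\cdot,t_j)$, a sum of non-increasing functions on $J_k$. We require:

- **(a)** both $S(J_k)$ and the total decrease of $F_k$ over $J_k$ are at most $2\lambda_k|J_k|$;
- **(b)** if $k\ge1$ and $t\in J_k$, then $\sigma(t,t_k)>0$, and for all $j<k$,
$$\sigma(t,t_j)-\sigma(t_k,t_j)\le\eta\,\sigma(t,t_k).$$

These hold for $k=0$. Given $J_k=[s_0,s_1]$ with $k<m$, let $b$ maximise $F_k(t)+4\lambda_kt$ on $J_k$. Then
$$F_k(s)-F_k(b)\le4\lambda_k(b-s)\qquad\text{for }s_0\le s\le b.\tag{11}$$
Comparing $b$ with $s_1$ gives $4\lambda_k(s_1-b)\le F_k(b)-F_k(s_1)\le2\lambda_k|J_k|$. Hence $b-s_0\ge|J_k|/2$, and
$$S([s_0,b])\le4\lambda_k(b-s_0)\le\lambda_{k+1}(b-s_0).$$

Since $\lambda_{k+1}\le1/2$, (10) shows that the inequality $S([s,b])\le\lambda_{k+1}(b-s)$ fails for $s<b$ close to $b$. By continuity, there is a largest $s\in[s_0,b)$ for which it holds. Put $\ell=(b-s)/2$ and $J_{k+1}=[s,s+\ell]$.

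By maximality of $s$, we have $S([s+\ell,b])>\lambda_{k+1}\ell$. As $\sigma$ is non-increasing in its first argument, some $t_{k+1}\in[s+\ell,b]$ satisfies $\sigma(s+\ell,t_{k+1})>\lambda_{k+1}\ell$. Consequently, for $t\in J_{k+1}$,
$$\lambda_{k+1}\ell<\sigma(t,t_{k+1})\le S([s,b])\le2\lambda_{k+1}\ell.\tag{12}$$

By (11), $F_k$ decreases by at most $8\lambda_k\ell=\eta\lambda_{k+1}\ell$ over $[s,b]$, and so does each of its summands. Together with (12), this proves (b) at index $k+1$. It also shows that $F_{k+1}$ decreases by at most $(1+\eta)\lambda_{k+1}\ell$ over $J_{k+1}$. Since $S(J_{k+1})\le S([s,b])$, property (a) follows.

**Step 2: a monotone triple.** Let $z_k=\beta_{t_k}$. Colour each pair $j<k$ by two pieces of information:

- the sign vectors of $z_j$, $z_k$ and $z_j-z_k$, with zero counted as positive;
- an index $i$ that maximises $D_1(z_j[i],z_k[i])$.

Take a monochromatic triangle $j<k<l$, and write $z=z_j$, $y=z_k$, $x=z_l$. These three points have the same sign vector, and $y$ lies between $x$ and $z$ in every coordinate. Moreover, one coordinate carries at least a fraction $1/d$ of both $D(z,x)$ and $D(y,x)$. Summing Lemma 3 over the coordinates gives
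$$D(z,x)-D(z,y)\ge\frac{c_0}{d}\sqrt{D(z,x)\,D(y,x)}.$$

On the other hand, $t_l\in J_k\subset J_j$. By (b), both divergences under the root are positive, and
$$D(z,x)-D(z,y)\le2\sigma(t_l,t_j)\big(\sigma(t_l,t_j)-\sigma(t_k,t_j)\big)\le2\eta\sqrt{D(z,x)\,D(y,x)}.$$
This contradicts $2\eta<c_0/d$. Hence $|I|\le(8/\eta)^mS(I)$. ∎

### D.2 Proof of Theorem 2, part 1

**Cutting the trajectory.** Let $\tau_0=0$ and write $y_k=\beta_{\tau_k}$. Define $\tau_k$, if it exists, as the first time $t>\tau_{k-1}$ at which $D(\beta_t,y_{k-1})=\varrho(\beta_t)^\gamma$.

For $s\le t$ in $[\tau_{k-1},\tau_k]$, (5) gives
$$D(\beta_t,\beta_s)\le\varrho(\beta_t)^\gamma,\qquad D(y_k,\beta_t)\le\varrho(y_k)^\gamma.$$
By Lemma 2, the second inequality implies $\varrho(\beta_t)^\gamma\le8\kappa\,\varrho(y_k)^\gamma$. Proposition 3 therefore yields
$$\int_{\tau_{k-1}}^{\tau_k}\|\dot w_t\|\,dt\le C\varrho(y_k)^{\gamma/2}.\tag{13}$$
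Again by (5), the endpoints are separated:
$$D(y_k,y_j)\ge D(y_k,y_{k-1})=\varrho(y_k)^\gamma\qquad\text{for }j<k.\tag{14}$$

**A partition of each axis.** Let $\zeta=1/(2d\kappa)$. Define $1=U_0>U_1>\dots>0$ by
$$(U_j-U_{j+1})\int_{U_{j+1}}^{U_j}s^{\gamma-2}\,ds=\zeta.$$
This sequence depends only on $d$ and $H$. It tends to $0$, since otherwise the left-hand side would tend to $0$.

Put $T_j=\zeta/U_j$. The integral above is at least $T_j$. This gives $T_{j+1}\ge T_je^{T_j}$ when $H=2$, and $T_{j+1}\ge cT_j^{1/(1-\gamma)}$ when $H\ge3$. After a bounded number of steps we thus have $T_{j+1}\ge e^{T_j}$, respectively $T_{j+1}\ge T_j^{1+\gamma}$ with $T_j\ge2$. Hence at most $CN(\alpha)$ indices satisfy $U_j\ge a/2$.

**Counting the endpoints.** Fix $\rho\in\{2,1,\frac12,\dots\}$, and consider the endpoints with $\rho/2<\varrho(y_k)\le\rho$. Label each coordinate $u$ of such a point by its sign and by the index $j$ for which
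$$U_{j+1}<(|u|+a)/\rho\le U_j.$$
If $u$ and $v$ have the same label, then (2) gives
$$D_1(v,u)\le|v-u|\,|\psi(v)-\psi(u)|\le\kappa\zeta\rho^\gamma.$$
Two points with the same $d$ labels are thus at divergence at most $\rho^\gamma/2\le(\rho/2)^\gamma$. By (14), the endpoints under consideration have distinct label vectors.

Since $\rho\le2$, each coordinate has at most $CN(\alpha)$ possible labels. A coordinate of largest modulus has $U_j>1/2$, and so has at most $C$ possible labels. There are therefore at most $CN(\alpha)^{d-1}$ endpoints for each $\rho$.

**Summing.** Only the values $\rho\ge a$ occur, so the sequence $(\tau_k)$ is finite. After its last term, every compact interval has spread at most $\sqrt2$. That part of the trajectory has length at most $C$ by Proposition 3. Together with (13),
$$\mathrm{Len}_w\le C+CN(\alpha)^{d-1}\sum_\rho\rho^{\gamma/2}\le CN(\alpha)^{d-1}.$$
The bound on $\mathrm{Len}_\beta$ follows from $\mathrm{Len}_\beta\le2\sqrt\kappa\,\mathrm{Len}_w$. ∎

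## E Proof of Theorem 4

We insert a sequence of counters in shrinking balls around the point $z=(\frac14,\frac14,0,\dots,0)$. Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$ centred at $z$.

Fix a smooth convex function $h$ that vanishes on $(-\infty,0]$, with $h'>0$ on $(0,\infty)$ and $h'=1$ on $[1,\infty)$. Then $|h(\lambda u)/\lambda-u_+|\le1/\lambda$ for $\lambda>0$. The function
$$\Phi_r(x)=h(\|x-z\|^2-r^2)$$
is smooth and convex. It vanishes on $\mathbb B_r$ and has positive definite Hessian elsewhere.

The loss $L_0=\Phi_{1/16}$ is confined. We have $-\nabla L_0(x)=\mu(x)(z-x)$, where $\mu\ge0$ everywhere and $\mu\ge\mu_0>0$ when $\|x-z\|\ge1/8$. Fix $\eta_0\in(0,\mu_0/24]$ so small that every loss within $\eta_0$ of $L_0$ in $C^1(Q)$ is confined.

For $r\le1/16$, call a smooth convex function $L\ge0$ **$r$-flat** if:

- its zero set is $\mathbb B_r$;
- its Hessian is positive definite outside $\mathbb B_r$;
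- $\|L-L_0\|_{C^1(Q)}<\eta_0$.

In Steps 1–3, $L$ is $r$-flat and $\alpha$ is sufficiently small in terms of $r$, $d$ and $H$.

**Step 1: the flow ends with $d-2$ very small coordinates.** Write $\theta_t=\psi(\beta_t)$. For $i=1,2$, whenever $\beta_t[i]\le1/8$ we have $\dot\theta_t[i]\ge\mu_0/8-\eta_0\ge2\eta_0$. For $i\ge3$, the loss $L_0$ pulls the coordinate towards $0$, so $|\theta_t[i]|\le\eta_0t$. At time $T=\psi(1/8)/(2\eta_0)$, it follows that
$$\beta_T[1],\,\beta_T[2]\in[\tfrac18,1],\qquad|\theta_T[i]|\le\tfrac12\psi(\tfrac18)\quad(i\ge3).$$
By (2), $D_1(0,u)\le\kappa|u|^\gamma/\gamma$. Hence $D(z,\beta_T)\le C$.

All points of $\mathbb B_r$ are minimisers, so $\langle\nabla L(x),z-x\rangle\le-r\|\nabla L(x)\|$ for every $x$. By (4),
$$\int_T^\infty\|\dot\theta_t\|\,dt\le C/r.$$
Thus $\beta_t$ converges to a minimiser $p$. The flow cannot reach an equilibrium in finite time, so $\|p-z\|=r$.

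For $i\ge3$ and small $\alpha$, we get $|\psi(p[i])|\le\frac12\psi(\frac18)+C/r\le\frac34\psi(\frac18)$. By (3),
$$|p[i]|\le b:=4\kappa/\psi(1/8).$$
The number $b$ is of order $R(\alpha)^{-\gamma}$. For small $\alpha$ we therefore have $b\ge a$ and $N(b)\ge N(\alpha)/2$.

**Step 2: a long chain inside the ball.** We construct an admissible chain from $p$ with three properties:

- its arcs lie in $\mathbb B_r$;
- each of its half-spaces contains $z$ in its interior;
- $\sum_k\|p_k-p_{k-1}\|\ge c\,r\,N(\alpha)^{(d-2)/2}$.

The problem is invariant under exchanging the first two coordinates and reflecting the others. We may thus assume that $|p[2]-\frac14|\ge r/2$ and that $p[i]\ge0$ for $i\ge3$. Choose signs $s_1,s_2$ with $s_i(\frac14-p[i])\ge0$. Let $K=64\kappa$, so that $1/K\le\psi'\le K$ on $[\frac18,\frac12]$.

*The counter.* By (7), we can take $M=\lfloor cN(\alpha)\rfloor$ with $\varepsilon_{(d-1)M}\ge b$. Put
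$$\Delta=\frac{r}{32K}\,(2M)^{-(d-2)/2}.$$
On the coordinates $1,3,\dots,d$, apply Proposition 2 with $u=\frac14$, $v=\frac14+s_1\Delta$, $k=M$ and $i=d-2$. Prepend the move that raises the coordinates $i\ge3$ from $p[i]$ to their starting values. The chain is admissible and has at most $2(2M)^{d-2}$ moves.

Subdivide every arc finely. This preserves admissibility, because $\langle\nu,\cdot\rangle$ is non-decreasing along an arc of increment $\nu$. To a piece with increment $\nu$ and endpoint $q$, assign the *cost*
$$\chi=\sum_{l\ne2}|\nu[l]|\,|q[l]-z[l]|.$$
Along each original move, the costs form Riemann sums for integrals of $|s-z[l]|\,\psi'(s)$. Since $\varepsilon_M\le2^{-M}$, a sufficiently fine subdivision has total cost at most
$$2(2M)^{d-2}\big(K\Delta^2+C2^{-\gamma M}\big).$$
For small $\alpha$, this is at most $r^2/(128K)$.

*The second coordinate.* Start this coordinate at $\frac14-s_2r/4$. On a piece of cost $\chi$, give it the increment $s_2(8\chi/r+\eta)$. Here $\eta>0$ is so small that the absolute values of these increments sum to at most $r/(8K)$.

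The coordinate then moves monotonically towards $\frac14$ and stays at distance between $r/8$ and $r/4$ from it. Adding a monotone coordinate preserves admissibility. Each enlarged piece satisfies
$$\langle\nu,z-q\rangle\ge-\chi+(8\chi/r+\eta)\,r/8>0.$$
All arcs lie in $\mathbb B_r$, because $\Delta^2+r^2/16+d\,\varepsilon_M^2\le r^2$ for small $\alpha$.

*The first move.* Prepend the move from $p$ to the current starting point
$$p'=\big(\tfrac14,\ \tfrac14-s_2r/4,\ p[3],\dots,p[d]\big).$$
Along it no coordinate moves away from $z$, so its arc lies in $\mathbb B_r$. Every later point $x$ satisfies $s_i(x[i]-p'[i])\ge0$ for $i=1,2$. So does $z$, strictly for $i=2$, and the second coordinate of the increment is non-zero. The half-space of this move therefore contains all later arcs and has $z$ in its interior.

Finally, the first coordinate of the chain travels at least $\Delta(M/2)^{d-2}\ge c\,r\,N(\alpha)^{(d-2)/2}$.

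**Step 3: inserting the chain.** Choose $r'\le r/2$ such that $\mathbb B_{r'}$ lies in all the half-spaces. Choose $\omega$ from Proposition 1, with $\Omega=Q$ and with $\delta$ so small that moving the vertices by $\delta$ at most halves $\sum_k\|p_k-p_{k-1}\|$. For large $\lambda$, the smooth convex function
$$P(x)=\lambda^{-1}\Phi_{r'}(x)+\sum_k\omega^k\lambda^{-1}h\big(\lambda\langle\nu_k,p_k-x\rangle\big)$$
is within $\omega^{m+1}$ of $P_\omega$ on $Q$. Fix such a $\lambda$.

For all small $\zeta>0$, the loss $L'=L+\zeta P$ is $r'$-flat. The flow of $L$ satisfies $D(p,\beta_{t_0})<\omega$ at some finite time $t_0$. By continuous dependence, so does the flow of $L'$ when $\zeta$ is small. Proposition 1, applied to $L'/\zeta$ with $A=L/\zeta$, now gives
$$\mathrm{Len}_\beta(L',\alpha)\ge c\,r\,N(\alpha)^{(d-2)/2}\qquad\text{for all sufficiently small }\zeta>0.\tag{15}$$

**Step 4: passing to the limit.** Starting from $L_0$ and $r_0=1/16$, we construct $r_j$-flat losses $L_j$, scales $\alpha_j<1/j$ and tolerances $\eta_j$.

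Given $L_{j-1}$, choose $\alpha_j$ small enough for Steps 1–3. Since $g=o(N^{(d-2)/2})$, we can also make the right-hand side of (15), with $r=r_{j-1}$, exceed $j\,g(\alpha_j)$. Take $L_j=L'$, with $\zeta$ so small that
$$\|L_j-L_{j-1}\|_{C^j([-j,j]^d)}\le\eta_{j-1}/2.$$
The strict inequality $\mathrm{Len}_\beta(L_j,\alpha_j)>j\,g(\alpha_j)$ is witnessed by an inscribed polygon on a finite time interval. By continuous dependence, it persists for all losses within some distance $\eta_j\in(0,\eta_{j-1}/2]$ of $L_j$ in $C^1(Q)$.

The sequence $(L_j)$ converges with all its derivatives, locally uniformly, to a smooth convex function $L$. It satisfies $\|L-L_j\|_{C^1(Q)}\le\eta_j$ for every $j\ge0$. Thus $L$ is confined, and $\mathrm{Len}_\beta(L,\alpha_j)>j\,g(\alpha_j)$ for every $j\ge1$.

Each difference $L-L_j$ is convex and $r_j\to0$, so the Hessian of $L$ is positive definite away from $z$. Hence $L$ is strictly convex. ∎
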